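# Exact Bernoulli Scan Statistics on Planar Graphs: Lower Bounds and an ETH-Optimal Algorithm for the Largest Cluster

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ishihata and Maehara compute exact p-values of Bernoulli scan statistics by building a binary decision diagram, the *weight BDD*. In their application, the p-value is the probability that some connected set of $\ell$ regions of a map contains at least $k$ ones. We study how far their method can be improved on planar graphs with $n$ vertices. For $k=\ell$, where the question is whether the largest cluster of ones has at least $\ell$ vertices, we obtain matching bounds. First, under the Exponential Time Hypothesis (ETH), no algorithm runs in time $2^{o(\sqrt{n\log n})}$, even for fair coins. Second, we give an exact algorithm that runs in time $2^{O(\sqrt{n\log n})}$. Third, the weight BDD cannot attain this bound: its worst-case size under the best variable order is $2^{\Theta(\sqrt n\,\log n)}$. For arbitrary $k$, the weight BDD can have size $2^{\Omega(n)}$ even on planar graphs of bounded pathwidth. On these graphs, with non-identical probabilities, ETH excludes time $2^{O(n^{1-\varepsilon})}$ for every $\varepsilon>0$.

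## 1 Introduction

### Background and Motivation

A scan statistic tests whether binary observations concentrate on some member of a set family $\mathcal F\subseteq 2^V$. Under the null hypothesis, the variables $X_i\in\{0,1\}$ are independent with $P(X_i=1)=p_i$. The p-value of an observed value $k$ is
$$P(K\ge k),\qquad K=\max_{S\in\mathcal F}\sum_{i\in S}X_i. \tag{1}$$

[Ishihata and Maehara, 2019] showed that computing Eq. (1) is #P-hard. They also gave an exact method. It converts a zero-suppressed decision diagram (ZDD) of $\mathcal F$ into an ordered BDD of the event $K\ge k$, called the *weight BDD*. Their experiments scan the connected sets of $\ell$ states of the US or $\ell$ prefectures of Japan. Maps are planar and are sometimes very narrow, so one may hope for large savings from a better variable order or a different algorithm.

The case $k=\ell$, which we call *saturated*, is of particular interest. It covers Section 5.3 of their paper and seven of their twelve p-values for the presidential election. It is also the largest-cluster test, whose statistical performance was analyzed by [Arias-Castro and Grimmett, 2013].

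Existing techniques leave a gap in this case. Dynamic programming over planar separators [Lipton and Tarjan, 1979] takes time $2^{O(\sqrt n\log n)}$, because it stores the sizes of up to $O(\sqrt n)$ clusters. The case $\ell=2$ amounts to counting independent sets, for which the exponent is only $\sqrt n$. The pathwidth-based BDD lower bounds of [Amarilli *et al.*, 2020] likewise give $2^{\Omega(\sqrt n)}$ for $\ell=2$ on grids. [Marx *et al.*, 2022] proved an ETH lower bound for deleting vertices of a planar graph so that all components become small, but in terms of the number of deleted vertices. To our knowledge, the optimal exponent in $n$ was not known.

### Problem Formulation and Our Contribution

**Problem 1** (Exact Planar Scan Statistics). The input is a planar graph $G=(V,E)$ with $n$ vertices, integers $1\le k\le\ell\le n$, and rational probabilities $p_i\in[0,1]$. Let $\mathcal F$ be the family of connected vertex sets of size $\ell$. Compute Eq. (1) exactly.

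Table 1 summarizes our results. Running times omit a factor polynomial in the encoding length of the $p_i$.

| | $k=\ell$ | arbitrary $k$ |
|---|---|---|
| time excluded by ETH | $2^{o(\sqrt{n\log n})}$ (Theorem 2) | $2^{O(n^{1-\varepsilon})}$ (Theorem 5) |
| time achieved | $2^{O(\sqrt{n\log n})}$ (Theorem 7) | $2^{O(n)}$ (enumeration) |
| weight BDD, best order | $2^{\Theta(\sqrt n\,\log n)}$ (Theorem 11) | $2^{\Theta(n)}$ (Theorem 12) |

*Table 1: Worst-case bounds for Problem 1. Theorem 2 holds for identical probabilities, whereas Theorem 5 uses non-identical ones.*

Our main result is that, under ETH, the optimal exponent for $k=\ell$ is the geometric mean of $\sqrt n$ and $\sqrt n\log n$. The algorithm lets its separators depend on the realization of $X$. They are longer than usual by a factor of $\sqrt{\log n}$, and they meet fewer large clusters by the same factor. The main difficulty is to count each realization exactly once.

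We build on several earlier ideas. The algorithm uses levels and fundamental cycles [Lipton and Tarjan, 1979], shifting [Baker, 1994], and noncrossing partitions [Dorn *et al.*, 2010]. Separators that depend on the solution were used for optimization by [Marx and Pilipczuk, 2015] and for counting patterns by [Nederlof, 2020]. Theorem 2 compresses equations by detecting families, following [Bonamy *et al.*, 2019; Knop *et al.*, 2020]. The closest result to Theorem 5 is due to [Amarilli *et al.*, 2026], who proved that the probability of a path of exactly a given length is #P-hard at pathwidth two. Our reduction also exploits an exact length constraint.

## 2 Preliminaries — Clusters, BDDs, and ETH

A vertex is *open* if its value is 1 and *closed* otherwise. A *cluster* is a connected component of the subgraph induced by the open vertices. Thus $K\ge\ell$ if and only if some cluster has at least $\ell$ vertices.

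Fix a variable order. Assigning values to a prefix of the order turns a Boolean function into a *subfunction* of the remaining variables. If some prefix yields $s$ distinct subfunctions, the BDD has at least $s$ nodes. Fixing variables to constants cannot increase this number of subfunctions. If every prefix yields at most $s$ subfunctions, both the BDD and the ZDD have $O(ns)$ nodes.

The *frontier* of a prefix of $V$ consists of its vertices that have a neighbor outside it. A graph of pathwidth $w$ has an order whose frontiers have size at most $w$, and planar graphs have pathwidth $O(\sqrt n)$ [Bodlaender, 1998].

We use two standard consequences of ETH and the sparsification lemma [Impagliazzo *et al.*, 2001].

1. Solvability of $c$ equations $y_i+y_j+y_{j'}=1$ in 0/1 variables, where indices may repeat, cannot be decided in time $2^{o(c)}$. This follows from the linear-size reduction from 3-SAT [Schaefer, 1978].
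2. The independence number of an $m$-vertex graph of maximum degree three cannot be computed in time $2^{o(m)}$ [Johnson and Szegedy, 1999].

We also use two combinatorial results.

3. One can construct in polynomial time $O(c/\log c)$ subsets of $\{1,\dots,c\}$ such that every vector in $\{0,1,2,3\}^c$ is determined by its sums over these subsets ([Lindström, 1965]; see also [Bonamy *et al.*, 2019]).
4. Every permutation of $\{0,\dots,R-1\}^g$ is a product of $2g-1$ permutations, each of which alters only one coordinate [Beneš, 1965].

## 3 ETH-Hardness of the Problem

### 3.1 The Saturated Case

**Theorem 2.** Unless ETH fails, Problem 1 with $k=\ell$ cannot be solved in time $2^{o(\sqrt{n\log n})}$. This holds even if $G$ has maximum degree four and all $p_i$ equal $1/2$. It also holds with $\ell/n$ in place of $1/2$.

Start with $c$ equations as in Fact 1, on $m\le 3c$ variables. Let $o_i$ be the number of occurrences of $y_i$, so that $\sum_i o_i=3c$. Summing the equations over each subset from Fact 3 gives an equivalent system. Replace each resulting equation $\sum a_iy_i=b$ by $\sum a_iy_i\ge b$ and $\sum a_i(1-y_i)\ge\sum a_i-b$. We obtain $h=O(c/\log c)$ inequalities
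$$\sum_{i=1}^m w_{r,i}(y_i)\ge b_r\qquad(r\in\mathbb Z_h), \tag{2}$$
with integers $0\le w_{r,i}(\cdot)\le o_i$ and $0\le b_r\le 3c$. By repeating an inequality, we may assume $h\ge3$. Put
$$M=5m+6c+2,\quad \alpha=M+h,\quad \ell=\alpha+M,\quad \beta_r=M-3m-1-b_r>0.$$

The graph $G$ has the following parts.

- There is a *junction* $J_{r,i}$ for each row $r\in\mathbb Z_h$ and column $0\le i\le m$.
- For $i\ge1$ and $y\in\{0,1\}$, the *branch* $\Gamma^y_{r,i}$ is a path of $2+w_{r,i}(y)$ new vertices. Its first vertex is adjacent to $J_{r,i-1}$ and its last vertex to $J_{r,i}$.
- The first vertices of $\Gamma^1_{r,i}$ and $\Gamma^0_{r+1,i}$ are adjacent, and so are their last vertices. These two branches form a *gate* of column $i$.
- A *left tail*, which is a path of $\alpha$ new vertices, hangs from $J_{r,0}$. Its far end is the *tip* of row $r$. A *right tail* of $\beta_r$ new vertices hangs from $J_{r,m}$.

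Drawing the rows side by side around a cylinder shows that $G$ is planar. Its maximum degree is four, and $n=O(hc)=O(c^2/\log c)$.

For $y\in\{0,1\}^m$, the *row path* of row $r$ consists of its two tails, its junctions, and the branches $\Gamma^{y_i}_{r,i}$. Its number of vertices is
$$\ell+\sum_i w_{r,i}(y_i)-b_r. \tag{3}$$

Call a realization *tight* if the tips lie in $h$ distinct clusters of exactly $\ell$ vertices each, and all other clusters are smaller.

**Lemma 3.** A tight realization exists if and only if Eq. (2) has a solution.

*Proof.* For a fixed $y$, no edge joins two different row paths. If $y$ solves Eq. (2), then by Eq. (3) we can open exactly the first $\ell$ vertices of each row path. This realization is tight.

Conversely, take a tight realization, and let $Q_r$ be the cluster of tip $r$. Since $\ell>\alpha$, it contains its whole left tail and $J_{r,0}$. Call $Q_r$ *crossing* if it contains a junction of column $m$. Let $D$ be the number of non-crossing $Q_r$.

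A crossing cluster contains a junction in every column. For each $i\ge1$, it also passes through some gate of column $i$, so it contains a first vertex and a last vertex of that gate. All four end vertices of the gate are then in the cluster or adjacent to it. Hence no other $Q_{r'}$ meets this gate.

It follows that the non-crossing clusters together meet at most $D$ junctions and $D$ gates in each column. They meet no right tail. A gate of column $i$ has at most $4+2o_i$ vertices, so
$$D\ell\le D\Big(\alpha+m+1+\sum_i(4+2o_i)\Big)=D(\ell-1).$$
Thus $D=0$. All junctions are therefore open, and the junctions of any one column lie in the $h$ different clusters $Q_r$.

Fix $r$ and $i\ge1$. The cluster of $J_{r,i}$ contains a path from a tip to $J_{r,i}$. This path avoids the other junctions of column $i$, so it arrives through the last vertex of some branch $\Gamma^y_{r,i}$. The other last vertex of the same gate is adjacent to two different clusters, so it is closed. Hence the path traverses all of $\Gamma^y_{r,i}$, and $J_{r,i-1}$ lies in the same cluster as $J_{r,i}$. The other first vertex of the gate is now also adjacent to two different clusters, so it is closed too. Set $y_{r,i}=y$.

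If $y_{r,i}=1$, then $\Gamma^0_{r+1,i}$ has closed ends, so $y_{r+1,i}=1$. Since the rows are arranged cyclically, $y_{r,i}$ has a value $y_i$ independent of $r$. Every branch $\Gamma^{1-y_i}_{r,i}$ then has closed ends. Therefore $Q_r$ is contained in the row path of row $r$ for $y$, and Eq. (3) yields Eq. (2). $\square$

For a set $Z$ of tips, let $G_Z$ be $G$ with the edges at these tips deleted. Let $f_Z$ be the indicator that all clusters in $G_Z$ have fewer than $\ell$ vertices.

**Lemma 4.** The sum $\sum_Z(-1)^{|Z|}f_Z$ equals $(-1)^h$ on tight realizations and $0$ on all others.

*Proof.* If some tip is closed, its membership in $Z$ does not affect $f_Z$, and the sum vanishes. Otherwise, since the tips are leaves, the sum factorizes over the clusters $Q$ in $G$. A cluster with $j$ tips contributes the factor
$$\sum_{i=0}^j(-1)^i\binom ji\,\mathbf 1[\,|Q|-i<\ell\,].$$
This equals $\mathbf 1[|Q|<\ell]$ for $j=0$ and $-\mathbf 1[|Q|=\ell]$ for $j=1$. For $j\ge2$, the cluster contains two whole left tails. Then $|Q|\ge2\alpha=\ell+h$, and every term vanishes. $\square$

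*Proof of Theorem 2.* All graphs $G_Z$ have $n$ vertices, and both $1/2$ and $\ell/n$ lie strictly between 0 and 1. By Lemma 4, the $2^h$ p-values of these graphs determine the probability of a tight realization. By Lemma 3, it is positive exactly when the original system is solvable. Since $h=o(c)$ and $\sqrt{n\log n}=O(c)$, an algorithm with the stated running time would contradict Fact 1. $\square$

### 3.2 Arbitrary Thresholds

**Theorem 5.** Unless ETH fails, there is no $\varepsilon>0$ for which Problem 1 can be solved in time $2^{O(n^{1-\varepsilon})}$. This holds even for graphs of maximum degree four whose pathwidth is bounded by an absolute constant. The probabilities may differ and may equal 0 or 1.

**Lemma 6.** For every $L\ge2$, one can construct in polynomial time a planar graph with $O(L)$ vertices, maximum degree four and bounded pathwidth, together with $k$ and $\ell$, with the following property. After suitable vertices are fixed to constants, the remaining variables are $y_i,y'_i$ $(0\le i<L)$ and $z_\delta$ $(|\delta|<L)$, and
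$$K\ge k\iff y_i\,y'_j\,z_{i-j}=1\ \text{ for some } i,j. \tag{4}$$

*Proof.* A *ladder* consists of an upper and a lower path whose corresponding vertices are joined by rungs $0,1,\dots$. Its entry is the first upper vertex, and its exit is the last lower vertex. Chain three ladders with $L$, $L$ and $2L-1$ rungs, identifying each exit with the next entry. Let $s$ be the first entry and $t$ the last exit.

The shortest $s$–$t$ paths have $D=4L-1$ edges and correspond to the choices of one rung in each ladder. The path through rungs $i_1,i_2,i_3$ uses $i_1+i_2+i_3$ upper edges. Assign $y_i$ to rung $i$ of the first ladder, $y'_j$ to rung $L-1-j$ of the second, and $z_\delta$ to rung $L-1-\delta$ of the third.

Fix all ladder vertices to 0. Subdivide each lower edge by three vertices with values $000$ and each upper edge by five with values $00100$. Subdivide each rung by five vertices with values $00\xi00$, where $\xi$ is its variable. Finally, attach a path of $M$ ones to each of $s$ and $t$, where $M$ is one more than the number of vertices so far. Ordering the vertices from left to right gives bounded frontiers. Put
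$$k=2M+2L+1,\qquad \ell=2M+4D+1+2(2L+1).$$

Define the *score* of a set as its number of ones minus its number of zeros. A set of size $\ell$ has at least $k$ ones exactly when its score is at least $2k-\ell=2M-4D-1$.

A connected set $S$ of size $\ell>2M$ meets both attached paths. Hence it contains at least $D+1$ ladder vertices and at least $D$ whole subdivided edges. Each ladder vertex scores $-1$, and each whole subdivided edge scores at most $-3$. Each nonempty prefix or suffix of a subdivided edge scores at most $-1$. So the score of $S$ is at most $2M-4D-1$.

Equality holds exactly when $S$ consists of both attached paths and a shortest $s$–$t$ path whose three rung variables are 1. Such a set has $2M+4D+1+2(i_1+i_2+i_3+3)$ vertices. This equals $\ell$ exactly when $i_1+i_2+i_3=2L-2$, that is, when $\delta=i-j$. $\square$

*Proof of Theorem 5.* Fix an integer $g>2/\varepsilon$; hidden constants may depend on $g$. Let $G_0$ have $m$ vertices and maximum degree three. Put $R=\lceil m^{1/g}\rceil$, and regard $V(G_0)$ as a subset of $\{0,\dots,R-1\}^g$.

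Split the edges of $G_0$ greedily into five matchings. Each matching defines a permutation that swaps the matched pairs. Factor this permutation by Fact 4, and pad with identities to $6g+4$ factors. For each edge $uv$ of the matching with $u<v$, follow $u$ through the factors until it reaches $v$. Subdivide $uv$ by one new vertex for each of the $6g+3$ intermediate points. Call the resulting graph $G_1$.

Put the original vertices in layer 0, and give each pair of a matching and an intermediate step its own layer. A vertex at point $w$, read as an integer in base $R$, gets the position $\operatorname{pos}=w+R^g\cdot\text{layer}$. The positions are distinct because the factors are bijections. They are $O(R^g)$, and their differences along edges take only $O(R)$ values.

The graph $G_1$ is bipartite. One side $Y'$ contains all original vertices, so every vertex of the other side $Y$ has degree two. The *type* of $v\in Y$ is the set of differences $\operatorname{pos}(v)-\operatorname{pos}(u)$ over its two neighbors $u$. Number the types $0,\dots,\theta-1$, where $\theta=O(R^2)$.

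In Lemma 6, represent $v\in Y$ by $y_{\theta\operatorname{pos}(v)+\operatorname{type}(v)}$ and $u\in Y'$ by $y'_{\theta\operatorname{pos}(u)}$. Fix $z_{\theta\delta+\tau}$ to 1 if $\delta$ belongs to type $\tau$, and fix all remaining variables to 0. By Eq. (4), $K<k$ now means that the open vertices of $G_1$ form an independent set. The instance has $n=O(R^{g+2})=O(m^{1+2/g})$ vertices.

Give the original vertices probability $a/(1+a)$ and the subdivision vertices probability $b/(1+b)$. Up to a known factor, $P(K<k)$ equals
$$\sum_{I\text{ independent in }G_1}a^{|I\cap V(G_0)|}\,b^{|I\setminus V(G_0)|}.$$
Recover this polynomial by interpolation from polynomially many positive integer pairs $(a,b)$, and then set $b=-1$.

Let $s_j$ be the sum of $(-1)^{|I|}$ over the independent sets of a $j$-vertex path. Then $s_j=s_{j-1}-s_{j-2}$, so $s_0,s_1,\dots$ repeats $1,0,-1,-1,0,1$. An edge of $G_0$ with zero, one or two endpoints in $I$ thus contributes $s_{6g+3}=-1$, $s_{6g+2}=-1$ or $s_{6g+1}=0$, respectively. Up to sign, we obtain the independence polynomial of $G_0$, whose degree is the independence number. Since $(1+2/g)(1-\varepsilon)<1$, the stated running time would contradict Fact 2. $\square$

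## 4 Exact Algorithm

In this section we match the bound of Theorem 2.

**Theorem 7.** Problem 1 with $k=\ell$ can be solved deterministically in time $2^{O(\sqrt{n\log n})}$.

We first pass to a triangulation of bounded degree. We then assign to each realization a spanning tree whose fundamental cycles carry little information. Finally, we sum over all realizations by dynamic programming on these cycles.

### 4.1 Triangulation

We may assume $n\ge4$.

**Lemma 8.** One can construct in polynomial time a plane triangulation $H$ with $N=O(n)$ vertices and maximum degree at most 18, together with disjoint connected vertex sets $H_i$ $(i\in V)$, such that an edge joins $H_i$ and $H_j$ if and only if $ij\in E$.

*Proof.* Extend $G$ to a simple triangulation and truncate it, replacing each vertex $i$ by a cycle of length equal to its degree. The result is cubic and 3-connected. Triangulate each face in a zigzag, which adds at most two edges per vertex and face. This gives a simple triangulation of maximum degree at most nine. Let $H$ be its barycentric subdivision.

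Let $H_i$ consist of the vertices and edge midpoints of the cycle of $i$, and the midpoints of the edges corresponding to $ij\in E$ with $j>i$. Among old vertices and midpoints, the only edges of $H$ join a midpoint to an endpoint of its edge. The claim follows. $\square$

A *coloring* is a map $x:V(H)\to\{0,1\}$ that is constant on each $H_i$ and zero elsewhere. Choose one representative in each $H_i$. It has *mass* 1, and its *weight* is $p_i$ if it is open and $1-p_i$ if it is closed. All other vertices have mass 0 and weight 1. Masses are added and weights are multiplied. The p-value is then the total weight of the colorings that have a cluster of mass at least $\ell$.

Put
$$\lambda=\lceil\log_2(N+1)\rceil,\qquad q=\lceil\sqrt{N/\lambda}\,\rceil,\qquad B=q\lambda.$$
Then $N/q\le B=O(\sqrt{n\log n})$.

### 4.2 Spanning Tree Construction

Fix an order on $V(H)$ and a root $\rho$. Given a coloring $x$, we explore $H$ from $\rho$ at unit speed, but allow a change of color only at times divisible by $\lambda$. Formally, let $\varphi_{uv}(t)=t+1$ if $x(u)=x(v)$. Otherwise let $\varphi_{uv}(t)$ be the least multiple of $\lambda$ greater than $t$. Define
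$$d(\rho)=0,\qquad d(v)=\min_{u:\,uv\in E(H)}\varphi_{uv}(d(u))\quad(v\ne\rho). \tag{5}$$

The earliest arrival times are the unique solution of Eq. (5) in nonnegative integers. Indeed, since $\varphi_{uv}$ is nondecreasing, any solution is at most the arrival time along every walk. Since $\varphi_{uv}(t)>t$, following minimizers back to $\rho$ gives a walk that attains it.

We have $d\le\lambda N$. Let $\pi(v)$ be the first minimizer in Eq. (5). The following properties are immediate.

- **(D1)** If $\lambda\mid t$ and $d(u)<t$, then $d(v)\le t$ for every neighbor $v$ of $u$.
- **(D2)** Adjacent vertices of the same color have $|d(u)-d(v)|\le1$.
- **(D3)** If $x(v)\ne x(\pi(v))$, then $\lambda\mid d(v)$.

For $0\le a<q$, let $\nu_a$ count the vertices $v$ such that $|d(v)-t|<\lambda$ for some integer $t\equiv a\lambda\pmod B$. Each vertex is counted at most twice in $\sum_a\nu_a$. The *offset* of $x$ is the least $a$ that minimizes $\nu_a$. It satisfies
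$$\nu_a\le 2N/q\le2B. \tag{6}$$

For any given $a$, the *cut times* are 0 and the positive integers congruent to $a\lambda$ modulo $B$. A *ring* is a component of the subgraph induced by $\{v:d(v)=t\}$, for a cut time $t$. The *block* $A(v)$ is the ring containing $v$ if there is one, and $\{v\}$ otherwise.

For every connected vertex set $A$, let $T_A$ be the lexicographically first spanning tree of $H[A]$. Let $T$ consist of the trees $T_A$ of all blocks and, for each block $A\ne\{\rho\}$, the edge from $\min A$ to $\pi(\min A)$. The function $d$ is constant on blocks and decreases along $\pi$, so $T$ is a spanning tree of $H$.

Fix an outer face $f_0$. For a cycle $C$, let $H_C$ be the subgraph of $H$ drawn on or inside $C$.

**Lemma 9.** Let $a$ be the offset of $x$. Then every block has at most $2B$ vertices, and every fundamental cycle $C$ of $T$ has the following properties.

1. It has at most $6B$ vertices and meets at most two blocks of size greater than one.
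2. $\sum_{uv\in E(C)}|d(u)-d(v)|\le2B$.
3. The masses $m_j$ of the clusters of $H_C$ that meet $C$ satisfy $\sum_j\log_2(1+m_j)\le5B$.

*Proof.* The bound on blocks follows from Eq. (6). Let $C$ be the fundamental cycle of $uv\notin T$, where $d(u)\le d(v)$. Let $t<t'$ be the consecutive cut times with $t\le d(u)<t'$. Then $t'-t\le B$, and $d(v)\le t'$ by (D1).

Along the paths of $T$ from $u$ and $v$ to $\rho$, the value of $d$ never increases. By (D1), it cannot skip $t$. Let $u'$ and $v'$ be the first vertices with $d=t$ on these paths. We claim that they lie in the same ring.

This is clear for $t=0$. For $t>0$, the set $U=\{w:d(w)<t\}$ is connected through $\pi$. The vertices $u'$ and $v'$ are joined via $uv$ without entering $U$, so they lie in one component $W$ of $H-U$. Both $W$ and its complement are connected. Hence the edges between them form a cycle in the dual graph. Consecutive edges of this dual cycle share a triangle, so their endpoints in $W$ are equal or adjacent. Thus the vertices of $W$ with a neighbor in $U$ form a connected set. This set contains $u'$ and $v'$, and $d=t$ on it by (D1). The claim follows.

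Call this ring $A$. Both paths pass through $\min A$. Therefore the vertices of $C$ lie in $A$, in the ring of $v$ if $d(v)=t'$, and on at most two subpaths of $C$ that follow $\pi$ and have $t<d<t'$. Each such subpath has fewer than $B$ vertices, which proves property 1. Going around $C$ from its lowest vertex, $d$ rises monotonically to $d(v)$ and then falls monotonically. This proves property 2.

By (D3), each of the two subpaths splits into at most $q$ runs of constant color. So at most $2q+1$ clusters of $H_C$ meet these subpaths or contain $\rho$. Together they contribute at most $(2q+1)\lambda\le3B$ to the sum in property 3.

Any other cluster $Q$ that meets $C$ contains a vertex $w$ with $d(w)\equiv a\lambda\pmod B$. At least $\min(|Q|,\lambda)$ vertices of $Q$ are within distance $\lambda-1$ of $w$ inside $Q$. By (D2), they are all counted by $\nu_a$. The contribution of $Q$ is at most $\log_2(1+|Q|)\le\min(|Q|,\lambda)$. The clusters are disjoint, so these contributions total at most $\nu_a\le2B$. $\square$

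### 4.3 p-Value Computation

Fix $a$. We compute the total weight of the colorings that have offset $a$ and a cluster of mass at least $\ell$.

**Labels.** We first make $T$ locally checkable. A *label* of $v$ is a tuple $(x(v),d(v),\pi(v),A(v))$ in which:

- $x(v)\in\{0,1\}$, and $x(v)=0$ if $v$ lies in no $H_i$;
- $d(v)\in\{0,\dots,\lambda N\}$, and $d(v)=0$ exactly when $v=\rho$;
- $\pi(v)$ is a neighbor of $v$, and is omitted for $\rho$;
- $A(v)$ is a connected set of at most $2B$ vertices containing $v$, and $A(v)=\{v\}$ unless $d(v)$ is a cut time.

An edge $uv$ is *consistent* if the following conditions hold for both orders of its endpoints.

1. If $u$ and $v$ lie in the same $H_i$, then $x(u)=x(v)$.
2. If $v\ne\rho$, then $d(v)\le\varphi_{uv}(d(u))$. Equality holds if $u=\pi(v)$, and the inequality is strict if $u$ precedes $\pi(v)$.
3. If $d(u)=d(v)$ is a cut time, then $A(u)=A(v)$. Otherwise $u\notin A(v)$.

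Suppose that all edges of $H$ are consistent. Conditions 1 and 2 say that $x$ is a coloring and that $d$ and $\pi$ are as in Section 4.2. By condition 3, $A(v)$ is constant on each ring, contains that ring, and contains none of its outside neighbors. Being connected, it equals the ring. Conversely, the labels from Section 4.2 satisfy all three conditions. Hence **the consistent labelings of $H$ correspond bijectively to the colorings whose blocks have at most $2B$ vertices.**

Call $uv$ *selected* if $A(u)=A(v)$ and $uv\in T_{A(u)}$, or if $v=\min A(v)$ and $u=\pi(v)$ for one order of the endpoints. This depends only on the two labels. In a consistent labeling of $H$, the selected edges form $T$.

**Patches and states.** A *patch* consists of a cycle $C$, an edge $e$ of $C$, and a labeling of $H_C$. We require that all edges of $H_C$ are consistent and that the selected ones form a spanning tree of $H_C$ containing $C-e$. The weight of the patch is the product of the weights of the vertices strictly inside $C$. Its *state* records:

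- $C$, $e$, and the labels on $C$;
- the partition of the open vertices of $C$ into clusters of $H_C$;
- for each class, the mass of its cluster strictly inside $C$;
- whether some cluster of $H_C$ disjoint from $C$ has mass at least $\ell$;
- the contribution to $(\nu_0,\dots,\nu_{q-1})$ of the vertices strictly inside $C$.

A state is *cheap* if it has properties 1–3 of Lemma 9, where property 3 is applied to the recorded masses.

**Lemma 10.** A list of $2^{O(B)}$ states that includes all cheap states can be generated in time $2^{O(B)}$.

*Proof.* Note that $N\le2^B$. Since degrees are bounded, there are $2^{O(B)}$ choices for $C$, $e$, and the values of $x$ and $\pi$ on $C$. The values of $d$ are given by one initial value and at most $6B$ increments whose absolute values sum to at most $2B$. This allows $2^{O(B)}$ choices.

A connected set of at most $2B$ vertices is the vertex set of a walk of length at most $4B$. So there are $2^{O(B)}$ choices for the two nontrivial blocks, and then at most three choices of $A(v)$ for each $v\in C$.

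Clusters are disjoint connected subgraphs of a disc, so the partition is noncrossing and has at most $4^{6B}$ choices. The numbers $1+m_j$ have at most $11B$ binary digits in total, which gives $2^{O(B)}$ lists of masses. Finally, the vector of counts has at most $(N+1)^q\le2^B$ values. All these descriptions can be enumerated directly. $\square$

**Recurrence.** By planar duality, the spanning tree condition for a patch has an equivalent form: $e$ is the only unselected edge of $C$, and the unselected edges inside $C$ join the faces inside $C$ into a tree.

Root this dual tree at the triangle $f$ inside $C$ that contains $e$. Each other unselected edge $e_j$ of $f$, of which there are at most two, leads to a subtree. The faces of this subtree are exactly those inside the fundamental cycle $C_j$ of $e_j$. Restricting the labeling gives a patch on $(C_j,e_j)$, which we call a *child*.

Conversely, take labels on $f$ and at most two states $\sigma_j$ on pairs $(C_j,e_j)$. We say that they *fit* $(C,e)$ if:

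- the faces inside $C$ are partitioned into $f$ and the faces inside the cycles $C_j$;
- the labels agree on common vertices;
- the edges of $f$ are consistent, and the unselected ones are exactly $e$ and the $e_j$.

In this case, any patches with states $\sigma_j$ glue to a patch on $(C,e)$ whose children they are. Indeed, the pieces overlap only in boundary vertices, and the edges $e_j$ join their dual trees to $f$.

The state of the glued patch is computable in polynomial time from the $\sigma_j$ and the labels on $f$. This is because clusters merge only at shared boundary vertices. Moreover, the vertices that become interior are those on $f$ or on some $C_j$ but not on $C$, and their labels are known. Let $\omega$ be the product of their weights.

Call a patch *admissible* if its state is cheap and its children are admissible. For a cheap state $\sigma$, let $Z[\sigma]$ be the total weight of the admissible patches with this state. Every patch decomposes in exactly one way, so
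$$Z[\sigma]=\sum\omega\prod_j Z[\sigma_j]. \tag{7}$$
Here the sum ranges over the fitting choices of labels on $f$ and sets of cheap states $\sigma_j$ that produce $\sigma$.

Finally, glue in the same way at the outer face $f_0$. Use one state for each unselected edge of $f_0$, and require that the enclosed faces and $f_0$ partition all faces of $H$. The data of such a gluing determine the whole vector $(\nu_0,\dots,\nu_{q-1})$ and whether some cluster has mass at least $\ell$.

**Algorithm 1** Compute $P(K\ge\ell)$

1. Construct $H$ and set $\mathit{total}\leftarrow0$.
2. For $a=0,\dots,q-1$:
   - Evaluate Eq. (7) for all cheap states, in increasing order of the number of enclosed faces.
   - For each gluing at $f_0$ that has offset $a$ and a cluster of mass at least $\ell$, add $\omega\prod_jZ[\sigma_j]$ to $\mathit{total}$. Here $\omega$ is the product of the weights of all vertices on $f_0$ or on some $C_j$.
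3. Return $\mathit{total}$.

*Proof of Theorem 7.* Expand the amount added for a given $a$ into a sum over labelings. Each term is the weight of a coloring with offset $a$ and a cluster of mass at least $\ell$. No coloring occurs twice, since it determines its labeling and the labeling determines its decomposition. Every such coloring does occur. Indeed, by Lemma 9 its blocks have at most $2B$ vertices, and all patches in its decomposition have cheap states, because their boundaries are fundamental cycles of $T$. Each coloring has exactly one offset, so the algorithm returns the p-value.

Each gluing involves at most three states and three labels, and a vertex has $2^{O(B)}$ labels. By Lemma 10, there are $2^{O(B)}$ arithmetic operations in total. All values share the product of the denominators of the $p_i$ as a denominator and have polynomial bit length. $\square$

## 5 Growth of the Weight BDD

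We now show that no variable order lets the weight BDD match Theorem 7. The results of this section need no complexity assumption.

**Theorem 11.** Let $k=\ell$. Every planar graph has a variable order for which the weight BDD has size $2^{O(\sqrt n\log n)}$. For the $8s\times8s$ grid with $\ell=9s$, the weight BDD has size $2^{\Omega(\sqrt n\log n)}$ under every order.

*Proof.* For the upper bound, take an order with frontiers of size $O(\sqrt n)$. A subfunction is determined by the values on the frontier, the partition of its open vertices into clusters of the prefix, the sizes of these clusters, and whether size $\ell$ has already been reached. There are $n^{O(\sqrt n)}$ possibilities.

For the lower bound, fix any order and split it into halves $V_1$ and $V_2$, each with $32s^2$ vertices. Call a row or column *$V_i$-poor* if it has fewer than $s$ vertices of $V_i$, and *mixed* if it is poor in neither half.

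Suppose that fewer than $s$ rows and fewer than $s$ columns are mixed. A $V_2$-poor row has more than $7s$ vertices of $V_1$, so there are fewer than $5s$ such rows. Hence at least $2s$ rows are $V_1$-poor. Similarly, at least $2s$ columns are $V_2$-poor. Choose $2s$ of each. They intersect in $4s^2$ vertices, yet fewer than $2s^2$ of these lie in either half. This is a contradiction, so by symmetry we may assume that at least $s$ rows are mixed.

Choose $t\ge(s-1)/3$ mixed rows, excluding the last row of the grid, whose indices differ pairwise by at least three. In each of them, leave $s$ vertices of each half free, and fix the whole next row to 1. Fix all other vertices to 0. If the $j$-th chosen row has $a_j$ open vertices in $V_1$ and $b_j$ in $V_2$, its cluster has $8s+a_j+b_j$ vertices. So $K\ge\ell$ holds exactly when $a_j+b_j\ge s$ for some $j$.

Distinct vectors $a,a'\in\{0,\dots,s-1\}^t$ give distinct subfunctions. If $a_j>a'_j$, they are separated by taking $b_j=s-a_j$ and all other entries of $b$ equal to 0. The BDD therefore has at least $s^t=2^{\Omega(\sqrt n\log n)}$ nodes. $\square$

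**Theorem 12.** There are planar graphs of maximum degree four and bounded pathwidth, with values $k<\ell$, such that $\mathcal F$ has a ZDD of size $O(n^2)$ while the weight BDD has size $2^{\Omega(n)}$ under every order.

*Proof.* Take the graphs of Lemma 6 with $L$ even, and first consider an order with bounded frontiers. A subfunction of the indicator of $\mathcal F$ is determined by the chosen frontier vertices, their partition into components, the number of vertices chosen, and whether zero, one or more components have left the frontier. Each prefix thus yields $O(n)$ subfunctions, which gives the ZDD bound.

Now fix any order. Cut it as soon as $L/2$ of the variables $y_i$, or $L/2$ of the variables $y'_j$, have been read. At least $L^2/4$ pairs $(y_i,y'_j)$ are separated by the cut in the same direction. At least $L/8$ of these pairs have a common difference $\delta=i-j$, and such pairs are disjoint. Fix $z_\delta=1$, keep these pairs free, and fix all other variables of Eq. (4) to 0. The function becomes a disjunction of at least $L/8$ disjoint terms $y_iy'_{i-\delta}$. Different assignments to the free variables before the cut give different subfunctions, so there are at least $2^{L/8}$ nodes. $\square$

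## 6 Conclusion

We examined the limits of exact p-value computation for connected scan statistics on planar graphs. For $k=\ell$, the optimal exponent under ETH is $\Theta(\sqrt{n\log n})$. In the worst case, the weight BDD exceeds this exponent by a factor of $\Theta(\sqrt{\log n})$, even under the best order. For arbitrary $k$, the weight BDD can be exponential in $n$ on graphs of bounded pathwidth. With non-identical probabilities, ETH also rules out every exponent $O(n^{1-\varepsilon})$ on these graphs.

Our algorithm has large constants in its exponent, and we make no claim about its speed on maps with fifty regions. We leave open whether Theorem 7 extends to every fixed value of $\ell-k$, and whether Theorem 5 holds for identical probabilities.

## References

[Amarilli *et al.*, 2020] Antoine Amarilli, Florent Capelli, Mikaël Monet, and Pierre Senellart. Connecting knowledge compilation classes and width parameters. *Theory of Computing Systems*, 64, 2020.

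[Amarilli *et al.*, 2026] Antoine Amarilli, Mikaël Monet, and Harshul Sagar. Path length existence problems in bounded-treewidth probabilistic graphs. arXiv:2610.17887, 2026.

[Arias-Castro and Grimmett, 2013] Ery Arias-Castro and Geoffrey R. Grimmett. Cluster detection in networks using percolation. *Bernoulli*, 19(2), 2013.

[Baker, 1994] Brenda S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 41(1), 1994.

[Beneš, 1965] Václav E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[Bodlaender, 1998] Hans L. Bodlaender. A partial $k$-arboretum of graphs with bounded treewidth. *Theoretical Computer Science*, 209, 1998.

[Bonamy *et al.*, 2019] Marthe Bonamy, Łukasz Kowalik, Michał Pilipczuk, Arkadiusz Socała, and Marcin Wrochna. Tight lower bounds for the complexity of multicoloring. *ACM Transactions on Computation Theory*, 11(3), 2019.

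[Dorn *et al.*, 2010] Frederic Dorn, Eelko Penninkx, Hans L. Bodlaender, and Fedor V. Fomin. Efficient exact algorithms on planar graphs: Exploiting sphere cut decompositions. *Algorithmica*, 58(3), 2010.

[Impagliazzo *et al.*, 2001] Russell Impagliazzo, Ramamohan Paturi, and Francis Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

[Ishihata and Maehara, 2019] Masakazu Ishihata and Takanori Maehara. Exact Bernoulli scan statistics using binary decision diagrams. In *IJCAI*, pages 5737–5743, 2019.

[Johnson and Szegedy, 1999] David S. Johnson and Mario Szegedy. What are the least tractable instances of max independent set? In *SODA*, 1999.

[Knop *et al.*, 2020] Dušan Knop, Michał Pilipczuk, and Marcin Wrochna. Tight complexity lower bounds for integer linear programming with few constraints. *ACM Transactions on Computation Theory*, 12(3), 2020.

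[Lindström, 1965] Bernt Lindström. On a combinatorial problem in number theory. *Canadian Mathematical Bulletin*, 8(4), 1965.

[Lipton and Tarjan, 1979] Richard J. Lipton and Robert E. Tarjan. A separator theorem for planar graphs. *SIAM Journal on Applied Mathematics*, 36(2), 1979.

[Marx and Pilipczuk, 2015] Dániel Marx and Michał Pilipczuk. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. In *ESA*, 2015.

[Marx *et al.*, 2022] Dániel Marx, Pranabendu Misra, Daniel Neuen, and Prafullkumar Tale. A framework for parameterized subexponential algorithms for generalized cycle hitting problems on planar graphs. In *SODA*, 2022.

[Nederlof, 2020] Jesper Nederlof. Detecting and counting small patterns in planar graphs in subexponential parameterized time. In *STOC*, 2020.

[Schaefer, 1978] Thomas J. Schaefer. The complexity of satisfiability problems. In *STOC*, 1978.
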